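\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tTheta}{\tilde{\Theta}}
\newcommand{\tnu}{\tilde{\nu}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Quantum Nonconvex Optimization at and beyond the Noise Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum algorithms can find an $\epsilon$-approximate second-order stationary point ($\epsilon$-SOSP) of a $d$-dimensional function from a number of evaluations that is poly-logarithmic in $d$. Gong, Zhang, and Li showed that this exponential speedup tolerates evaluation noise $\nu=\tO(\epsilon^6/d^4)$. Their algorithm for noise $\epsilon^{1.5}/d$ takes $\tO(d^{2.5}/\epsilon^{3.5})$ queries, and slightly above this threshold the problem is intractable. We determine what can be found, and at what cost, for all noise levels $\nu=s\epsilon^{1.5}/d$ with $s=O(\sqrt d)$. First, one can always find an $\epsilon$-stationary point whose Hessian has only $O(s^2)$ significantly negative eigenvalues. Up to logarithmic factors, no classical or quantum algorithm with polynomially many queries can do better. Second, for analytic and more generally Gevrey objectives, the quantum query complexity of this task at constant accuracy is $\tTheta(1+s)$, while classical algorithms need $\tilde\Omega(d)$ queries. For these objectives the exponential speedup for $\epsilon$-SOSPs therefore persists up to the threshold itself. It then decays to a quadratic speedup at $s=\sqrt d$. If the Hessian is merely Lipschitz, our query bounds are not tight: we obtain poly-logarithmic complexity up to noise $\epsilon^{1.5}/d^{1.25}$, and $\tO(d^{1/3}/\epsilon^2)$ at the threshold. Finally, for noisy gradients we show that a classical algorithm with $O(\log d)$ dimension dependence attains the optimal guarantee, so there is no polynomial quantum speedup in $d$.
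\end{abstract}

\section{Introduction}

Jordan's algorithm~\cite{jordan} computes a $d$-dimensional gradient from a constant number of quantum function evaluations, where a classical algorithm needs about $d$. It underlies exponential query speedups in convex~\cite{augustino} and nonconvex~\cite{zll} optimization.

These speedups rest on interference, so they need accurate function values. In applications the values are rarely exact. They may be rounded, or they may come from an empirical risk $f$ that only approximates the population risk $F$. Jin, Liu, Ge, and Jordan~\cite{jin18} studied the model $\norm{f-F}_\infty\le\nu$ classically. They proved that polynomially many queries find an $\epsilon$-approximate second-order stationary point ($\epsilon$-SOSP) of $F$ when $\nu=O(\epsilon^{1.5}/d)$, and that this threshold is optimal up to logarithmic factors.

Gong, Zhang, and Li~\cite{gzl} initiated the quantum study of this model and divided the noise levels into ranges. For $\nu=\tO(\epsilon^6/d^4)$ they use a poly-logarithmic number of queries. Up to $\nu=O(\epsilon^{1.5}/d)$ they use $\tO(d^{2.5}/\epsilon^{3.5})$ queries. A poly-logarithmic factor higher, they prove a super-polynomial lower bound. They asked for faster algorithms in the middle range, and for quantum lower bounds that are sublinear in $d$. Their classification leaves two basic matters unsettled: the noise level at which the exponential speedup really ends, and what can still be found above the threshold.

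Several related works treat other tasks or noise models. Gily\'en, Arunachalam, and Wiebe~\cite{gaw} combined Jordan's algorithm with high-order differences to estimate gradients of analytic functions from phase oracles, and Cornelissen~\cite{cornelissen} studied Gevrey functions in that model. For convex optimization, Augustino et al.~\cite{augustino} obtained dimension-independent rates with evaluation noise $\epsilon^5/d^{4.5}$, or $\epsilon^4/d^3$ in the smooth case. Refs.~\cite{ozgul,marsden} consider stochastic rather than adversarial noise. On the classical side, adversarial noise in convex problems is studied in Refs.~\cite{risteski,loginov}.

\subsection{Stationary Points from Noisy Oracles}

Throughout, $F\colon\R^d\to\R$ has an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $F(0)-\inf F\le\Delta$. This includes the $B$-bounded functions of Refs.~\cite{jin18,gzl}, with $\Delta=2B$. Norms are Euclidean for vectors and operator norms for tensors.

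\begin{definition}
A point $x$ is \emph{$\epsilon$-stationary} if $\norm{\nabla F(x)}\le\epsilon$. Its \emph{index} $\ind(x)$ is the number of eigenvalues of $\nabla^2F(x)$ below $-\sqrt{\rho\epsilon}$. An \emph{$\epsilon$-SOSP} is an $\epsilon$-stationary point of index $0$.
\end{definition}

At a point of index $k$, the approximate second-order condition holds on a subspace of codimension $k$. We consider two kinds of access to $F$.

\begin{assumption}[Noisy values]\label{as:zero}
We can query a measurable function $f$ with $\norm{f-F}_\infty\le\nu$. The \emph{noise ratio} is
\[
s:=d\nu\sqrt{\rho/\epsilon^{3}}.
\]
\end{assumption}

\begin{assumption}[Noisy gradients]\label{as:first}
We can query a measurable vector field $g$ with $\norm{g(x)-\nabla F(x)}\le\tnu$ for all $x$.\footnote{We measure the error in the Euclidean norm, as in Ref.~\cite{jin18}. Ref.~\cite{gzl} states its assumption entrywise, but takes its smoothing estimates from Ref.~\cite{jin18}.}
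\end{assumption}

The threshold of Refs.~\cite{jin18,gzl} is $s\approx1$. A quantum query applies $U_f\colon|x\rangle|y\rangle\mapsto|x\rangle|y\oplus f(x)\rangle$, or the analogous map for $g$. As in Ref.~\cite{gzl}, registers hold real vectors and only queries are counted.

Our query bound improves with the smoothness of $F$. For an integer $p\ge2$, call $F$ \emph{$(p,L_p)$-smooth} if $\nabla^pF$ is $L_p$-Lipschitz. The case $p=2$, $L_2=\rho$ is no additional assumption. Call $F$ \emph{Gevrey} if $\norm{\nabla^jF}\le(Aj^\alpha)^j$ everywhere for all $j\ge3$, with $A$ and $\alpha$ independent of $d$. Uniformly analytic functions are the case $\alpha=1$.

\subsection{Contributions}

We show that the best attainable index grows quadratically with the noise ratio, and that for Gevrey objectives the quantum cost of attaining it grows linearly. Table~\ref{tab:main} collects the bounds. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

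\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\hline
Noise strength & Best index & Queries in Ref.~\cite{gzl} & Ours, $p=2$ & Ours, Gevrey\\ \hline
$\nu=\tO(1/d^{4})$ & $0$ & $\tO(1)$ & $\tO(1)$ & $\tO(1)$\\
$\nu\le c/d^{1.25}$ & $0$ & $\tO(d^{2.5})$ & $\tO(1)$ & $\tO(1)$\\
$\nu\le c/d$ & $0$ & $\tO(d^{2.5})$ & $\tO(d^{1/3})$ & $\tO(1)$\\
$c/d\le\nu\le c/\sqrt d$ & $\tTheta(s^2)$ & N/A & $\Omega(s)$, $\tO((sd)^{1/3})$ & $\tTheta(s)$\\ \hline
\end{tabular}
\caption{Quantum query complexity under Assumption~\ref{as:zero} for constant $\epsilon,\ell,\rho,\Delta$, so that $s=\Theta(d\nu)$. In every row, classical algorithms need $\Omega(d/\log d)$ queries once $\nu\ge1/\poly(d)$.}
\label{tab:main}
\end{table}

\subsubsection{Upper bounds}

\paragraph{Noisy values: the exponential speedup reaches the threshold.}
Our main result is the following.

\begin{theorem}[Informal]\label{thm:main}
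Under Assumption~\ref{as:zero} with $s\le c\sqrt d$, a quantum algorithm finds an $\epsilon$-stationary point of index at most $Cs^2$ with high probability. For $s\le c$ this point is an $\epsilon$-SOSP. If $F$ is Gevrey, the algorithm makes
\[
\tO\big((1+s)\,\ell\Delta/\epsilon^2\big)
\]
queries. If $F$ is only $(p,L_p)$-smooth, the factor $1+s$ becomes $1+\min\{s,s^2\}\,(d/s^2)^{1/(p+1)}$.
\end{theorem}

Escaping a saddle point requires amplifying a component of relative size $1/\sqrt d$ along an unknown direction. At $s\approx1$, however, a few quantum queries determine a gradient only to Euclidean accuracy about $\epsilon$. An adversarial error of that size could erase the component. We therefore need to control the distribution of the error.

Our gradient estimate is, up to negligible total variation distance, an \emph{exactly Gaussian} sample centered at the gradient of a smoothing of $f$. It uses two nested difference formulas. The first acts along a random ray and removes the nonlinear Taylor terms of $F$. What remains fluctuates about as much as the noise does, so quantum averaging is cheap. The second acts along a rotation of two Gaussian vectors and makes the averaged phase linear, even though $f$ may be discontinuous. High-order differences and the conversion of a mean into a phase come from Ref.~\cite{gaw}; see also Refs.~\cite{chj,ozgul}. Controlling the shape of quantum estimation errors is also central in Refs.~\cite{cgw,marsden}.

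\paragraph{Noisy gradients: a classical algorithm suffices.}
The outer loop of our algorithm is classical, and it applies directly to noisy gradients.

\begin{theorem}[Informal]\label{thm:first}
Under Assumption~\ref{as:first} with $\tnu\le c\epsilon$, a classical algorithm finds an $\epsilon$-stationary point of index at most $Cd\tnu^2/\epsilon^2$ with $\tO(\ell\Delta\log d/\epsilon^2)$ queries. For $\tnu\le c\epsilon/\sqrt d$ this point is an $\epsilon$-SOSP.
\end{theorem}

At $\tnu=\Theta(\epsilon/\sqrt d)$ this replaces both the classical bound $\tO(d^3/\epsilon^4)$~\cite{jin18} and the quantum bound $\tO(d^2/\epsilon^3)$~\cite{gzl}. Gradient-based curvature search appears in Ref.~\cite{neon}, the noisy power method in Ref.~\cite{hp}, and the comparison of two trajectories in Ref.~\cite{jin17}. We add a search radius that shrinks geometrically. This makes the total nonlinear error summable, so no logarithm is lost in the noise tolerance.

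\subsubsection{Lower bounds}

\paragraph{The cost is linear in the noise.}
The factor $1+s$ cannot be improved, even without any requirement on the index. This gives a sublinear quantum lower bound of the kind asked for in Ref.~\cite{gzl}.

\begin{theorem}[Informal]\label{thm:cost}
Under Assumption~\ref{as:zero}, finding an $\epsilon$-stationary point of a Gevrey function takes $\Omega(s)$ quantum queries and $\Omega(d/\log(d/s))$ classical queries.
\end{theorem}

\paragraph{The index is quadratic in the noise.}
The guarantees of Theorems~\ref{thm:main} and~\ref{thm:first} are also optimal.

\begin{theorem}[Informal]\label{thm:index}
Under Assumption~\ref{as:zero}, finding an $\epsilon$-stationary point of index less than $k$ takes $\exp(\Omega(\min\{s^2/k,s\}))$ quantum queries, even for Gevrey functions. Under Assumption~\ref{as:first}, it takes $\exp(\Omega(d\tnu^2/\epsilon^2))$ quantum queries if $k\le cd\tnu^2/\epsilon^2$.
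\end{theorem}

Thus for $s\gg\log d$, polynomially many queries cannot guarantee index $o(s^2/\log d)$. For $k=1$ we get a near dichotomy: an $\epsilon$-SOSP of a Gevrey function costs poly-logarithmically many quantum queries when $s\le c$, and super-polynomially many when $s=\omega(\log d)$. Our hard instances grow quadratically at infinity, so they are not $B$-bounded. In exchange they work at constant $\epsilon$ and $\Delta$, whereas those of Refs.~\cite{jin18,gzl} need $\epsilon=O((B^2\rho/d^2)^{1/3})$.

\subsection{Open Questions}
\begin{itemize}
\item We do not determine the query complexity when the Hessian is merely Lipschitz. At the threshold our bound is $\tO(d^{1/3})$. Do poly-logarithmically many queries suffice there too?
\item Our dependence on the accuracy is $\epsilon^{-2}$. Can the rate $\epsilon^{-1.75}$, which Ref.~\cite{gzl} attains for tiny noise, be combined with the factor $1+s$?
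\item What is the exact complexity of finding an $\epsilon$-SOSP in the window $c\le s\le\log d$?
\end{itemize}

\subsection{Organization}
Section~\ref{sec:classical} analyzes the classical outer loop and proves Theorem~\ref{thm:first}. Section~\ref{sec:quantum} constructs the quantum gradient sampler and proves Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves the lower bounds. The known results that we use are stated in Appendix~\ref{app:aux}.

\section{Robustness of Descent to Small Adversarial Bias}\label{sec:classical}

In this section and the next we assume $\epsilon\le\min\{\ell^2/\rho,(\rho\Delta^2)^{1/3}\}$. In the proofs we replace $F(x)$ by $F(x\sqrt{\epsilon/\rho})/\sqrt{\epsilon^3/\rho}$, and rescale the oracles in the same way. Then $\epsilon=\rho=1$, the value noise is $\nu=s/d$, and the gradient noise is divided by $\epsilon$. The parameters $\ell$ and $\Delta$ become
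\[
\kappa=\ell/\sqrt{\rho\epsilon}\ge1,\qquad \Gamma=\Delta\sqrt{\rho/\epsilon^3}\ge1,\qquad\text{with}\quad\kappa\Gamma=\ell\Delta/\epsilon^2 .
\]
We write $\gamma=\mathcal N(0,I/d)$.

The following model separates two kinds of gradient error. One comes from a random smooth function and may be fairly large. The other is arbitrary and must be small.

\begin{definition}\label{def:oracle}
A \emph{$(\theta,\beta,\delta_0)$-oracle} for $F$ consists of a function $\bar F$ satisfying
\[
\norm{\nabla\bar F-\nabla F}\le\tfrac1{200},\qquad\norm{\nabla^2\bar F-\nabla^2F}\le\tfrac1{200}\qquad\text{everywhere},
\]
and a distribution over pairs $(\Phi,e)$, where $\Phi\colon\R^d\to\R$ has a $2$-Lipschitz Hessian and $e\colon\R^d\to\R^d$. A call at $x$ draws a fresh independent pair and returns $\G(x)=\nabla\Phi(x)+e(x)$. The pair is \emph{good at $x$} if
\[
\norm{\nabla\Phi(x)-\nabla\bar F(x)}\le\theta,\qquad\norm{\nabla^2\Phi(x)-\nabla^2\bar F(x)}\le\theta,\qquad\norm{e(x)}\le\beta .
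\]
We require that for every fixed $x$, the pair is good at $x$ with probability at least $1-\delta_0$.
\end{definition}

For the rest of this section we assume
\begin{equation}\label{eq:small}
0<\beta\le1/3,\qquad(\theta+\beta)\ln(1/\beta)\le c .
\end{equation}
In particular, $\theta+\beta\le c$.

\subsection{Negative Curvature Search with a Shrinking Radius}

Algorithm~\ref{alg:search} uses the parameters
\[
\eta=\frac1{4\kappa},\qquad T=\Big\lceil\frac5\eta\ln\frac1\beta\Big\rceil,\qquad R_t=\max\Big\{\frac{(1-\eta/8)^t}{200},\ 800(\theta+\beta)\Big\}.
\]
By \eqref{eq:small}, $R_t\le R_0=1/200$. The input is a point $x$ and a vector $g_0$ with $\norm{g_0-\nabla\bar F(x)}\le\theta+\beta$.

\begin{algorithm}[ht]
\caption{CurvatureSearch$(x,g_0)$}\label{alg:search}
\begin{algorithmic}[1]
\STATE Draw $u\sim\gamma$ and set $y_0\leftarrow u/800$. If $\norm{y_0}>R_0$, return $\bot$.
\FOR{$t=0,\ldots,T-1$}
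\STATE $y_{t+1}\leftarrow y_t-\eta\,(\G(x+y_t)-g_0+y_t/2)$
\STATE If $\norm{y_{t+1}}>R_{t+1}$, return $y_{t+1}/\norm{y_{t+1}}$.
\ENDFOR
\STATE Return $\bot$.
\end{algorithmic}
\end{algorithm}

Call a run \emph{regular} if each pair $(\Phi_t,e_t)$ that it draws is good at both $x$ and $x+y_t$. Let $H=\nabla^2\bar F(x)$ and $M=I-\eta(H+I/2)$. Since $\norm H\le1.005\kappa$, the matrix $M$ is positive definite.

\begin{lemma}\label{lem:sound}
If a regular run returns a vector $v$, then $v^\top\nabla^2F(x)v\le-1/4$.
\end{lemma}
\begin{proof}
Suppose the run returns at step $t$, so that $\norm{y_t}\le R_t$. By regularity and Taylor's theorem,
\[
\norm{\G(x+y_t)-g_0-Hy_t}\le\norm{y_t}^2+\theta\norm{y_t}+2(\theta+\beta)\le R_t/100 .
\]
Hence $z=My_t$ satisfies $\norm{y_{t+1}-z}\le\eta R_t/100$. Since $\norm{y_{t+1}}>R_{t+1}\ge(1-\eta/8)R_t$, we have
\[
\norm z\ge(1-\eta/7)R_t\ge(1-\eta/7)\norm{y_t}.
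\]
Let $\mu_j=y_t^\top M^jy_t$. By Cauchy--Schwarz, $\mu_1^2\le\mu_0\mu_2$ and $\mu_2^2\le\mu_1\mu_3$. Therefore
\[
\frac{z^\top Mz}{\norm z^2}=\frac{\mu_3}{\mu_2}\ge\sqrt{\frac{\mu_2}{\mu_0}}\ge1-\frac\eta7 .
\]
For $\hat z=z/\norm z$ this says $\hat z^\top H\hat z\le-5/14$. Moreover, $\norm{v-\hat z}\le2\norm{y_{t+1}-z}/\norm z\le\eta/48$. Thus
\[
v^\top\nabla^2F(x)v\le-\frac5{14}+\frac{2\eta\norm H}{48}+\frac1{200}<-\frac14 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:complete}
If $\ind(x)\ge Cd\beta^2$, the probability that a run is regular and returns $\bot$ is at most $1/4$.
\end{lemma}
\begin{proof}
Let $V$ be the span of the eigenvectors of $H$ with eigenvalue at most $-0.9$. Then $k:=\dim V\ge\ind(x)\ge1$. Put $\mu=1+0.4\eta$. The matrix $M$ scales lengths by at least $\mu$ on $V$, and by at most $\mu$ on $V^\perp$.

Draw all pairs $(\Phi_t,e_t)_{t<T}$ in advance and condition on them. They are independent of $y_0$. Call an initial point \emph{stuck} if its run is regular and $\norm{y_t}\le R_t$ for all $t\le T$. We claim that two stuck points $y_0,y_0'$ with $y_0-y_0'\in V$ are at distance less than $50\beta$.

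Suppose not. Let $P_t$ and $Q_t$ be the norms of the projections of $y_t-y_t'$ onto $V$ and $V^\perp$, so that $P_0\ge50\beta$ and $Q_0=0$. On the ball of radius $R_t$ around $x$ we have $\norm{\nabla^2\Phi_t-H}\le\theta+2R_t$. Hence
\[
y_{t+1}-y'_{t+1}=M(y_t-y'_t)+\eta h_t,\qquad\norm{h_t}\le(\theta+2R_t)(P_t+Q_t)+2\beta .
\]
Define $\alpha_t=2\theta+4R_t+\frac1{25}(1+\eta/4)^{-t}$. By \eqref{eq:small}, $\alpha_t\le0.1$ and
\[
\sum_{t<T}\eta\alpha_t\le3202\,\eta T(\theta+\beta)+\frac{32}{200}+\frac{4+\eta}{25}\le\frac12 .
\]
We prove by induction that
\[
P_t\ge(1+\eta/4)^tP_0\qquad\text{and}\qquad Q_t/P_t\le2\sum_{j<t}\eta\alpha_j\le1 .
\]
These two bounds at step $t$ give $\norm{h_t}\le\alpha_tP_t$. So $P_{t+1}\ge(\mu-\eta\alpha_t)P_t\ge(1+\eta/4)P_t$, and
\[
\frac{Q_{t+1}}{P_{t+1}}\le\frac{\mu Q_t/P_t+\eta\alpha_t}{\mu-\eta\alpha_t}\le\frac{Q_t}{P_t}+2\eta\alpha_t .
\]
This completes the induction. It follows that $P_T\ge50\beta(1+\eta/4)^T\ge50$, which contradicts $P_T\le2R_T$ and proves the claim.

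Now condition also on the $V^\perp$-component of $y_0$. By the claim, the $V$-components of the stuck points lie in a ball of radius $50\beta$. The volume of this ball is at most $(2\pi e/k)^{k/2}(50\beta)^k$. The $V$-component of $y_0$ has density at most $(800^2d/2\pi)^{k/2}$. So $y_0$ is stuck with probability at most $(40000\,\beta\sqrt{ed/k})^k\le1/8$. Finally, $\Pr[\norm{y_0}>R_0]\le1/16$ by Markov's inequality.
\end{proof}

\subsection{First-order Algorithm and Performance Guarantee}

\begin{algorithm}[ht]
\caption{Descent with a $(\theta,\beta,\delta_0)$-oracle}\label{alg:descent}
\begin{algorithmic}[1]
\STATE $x\leftarrow0$
\LOOP
\STATE $g_0\leftarrow\G(x)$
\IF{$\norm{g_0}>1/2$}
\STATE $x\leftarrow x-g_0/\kappa$
\ELSE
\STATE Run CurvatureSearch$(x,g_0)$ independently $J=\lceil\log_2(201\Gamma/\delta)\rceil$ times.
\STATE If all runs return $\bot$, output $x$ and stop.
\STATE Otherwise take a returned $v$, choose its sign so that $g_0\cdot v\le0$, and set $x\leftarrow x+v/2$.
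\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:descent}
Assume \eqref{eq:small}. For some $S=O(\kappa\Gamma\log(1/\beta)\log(2\Gamma/\delta))$, the following holds with probability at least $1-\delta-2S\delta_0$. Algorithm~\ref{alg:descent} stops within $S$ oracle calls, and its output satisfies $\norm{\nabla F(x)}\le1$ and $\ind(x)\le Cd\beta^2$.
\end{proposition}
\begin{proof}
Each pair is drawn after the current point $x$ and the queried point are fixed. So except with probability $2S\delta_0$, each of the first $S$ pairs is good at both points. Assume this holds. Then $\norm{g_0-\nabla F(x)}\le1/100$ in every iteration.

A gradient step decreases $F$ by at least
\[
\frac{\norm{g_0}}\kappa\Big(\frac{\norm{g_0}}2-\frac1{100}\Big)\ge\frac1{10\kappa}.
\]
By Lemma~\ref{lem:sound} and Taylor's theorem, a curvature step decreases $F$ by at least $\frac1{32}-\frac1{48}-\frac1{200}\ge\frac1{200}$. Hence there are at most $10\kappa\Gamma$ gradient steps and at most $201\Gamma$ rounds of curvature search. This gives $S=10\kappa\Gamma+201\Gamma(JT+1)$.

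The output has $\norm{\nabla F(x)}\le0.51$. By Lemma~\ref{lem:complete}, a round at a point of index at least $Cd\beta^2$ consists of $J$ regular runs returning $\bot$ with probability at most $4^{-J}$. A union bound over the rounds finishes the proof.
\end{proof}

\begin{corollary}[Formal version of Theorem~\ref{thm:first}]\label{cor:first}
Under Assumption~\ref{as:first} with $\tnu\le c\epsilon$, with probability at least $1-\delta$, a classical algorithm finds an $\epsilon$-stationary point of index at most $Cd\tnu^2/\epsilon^2$ using $O\big(\frac{\ell\Delta}{\epsilon^2}\log(2d)\log\frac{2\Gamma}{\delta}\big)$ queries.
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:descent} with $\Phi=\bar F=F$, $e=g-\nabla F$, $\theta=\delta_0=0$, and $\beta=\max\{\tnu/\epsilon,c/\sqrt d\}$. If $\beta=c/\sqrt d$, the bound on the index is less than $1$, so the index is $0$.
\end{proof}

\section{Quantum Speedup Using Gaussian Gradient Samples}\label{sec:quantum}

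We now build an oracle in the sense of Definition~\ref{def:oracle} from $U_f$. Suppose that $F$ is $(p,L_p)$-smooth, and put
\[
\Lambda=\frac{L_p}{p!\,\rho}\Big(\frac\epsilon\rho\Big)^{(p-2)/2}.
\]
After rescaling, the remainder $E(y)$ of the degree-$p$ Taylor expansion of $F(x+y)$ satisfies
\begin{equation}\label{eq:taylor}
\norm{\nabla E(y)}\le\Lambda\norm y^p .
\end{equation}
Write $\xi=f-F$. For $\tau>0$, let $f_\tau(x)=\E_{u\sim\gamma}f(x+\tau u)$, and define $F_\tau$ and $\xi_\tau$ in the same way. Differentiating the Gaussian density gives
\begin{equation}\label{eq:stein}
\nabla f_\tau(x)=\frac d\tau\,\E[f(x+\tau u)\,u],\qquad\norm{\nabla\xi_\tau}\le\frac{\nu\sqrt d}\tau .
\end{equation}

\subsection{Sampling from a Gaussian Centered at the Gradient}

We need a high-order difference formula whose weights have bounded total mass.

\begin{lemma}\label{lem:weights}
For every $m\ge1$ there are nodes $a_0,\ldots,a_m\in[\frac1{4m},1]$ and weights $\lambda_0,\ldots,\lambda_m$ with $\sum_i\lambda_i=1$ and $\sum_i|\lambda_i|\le2$, such that
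\[
\D_a[\varphi(a)]:=\sum_{i=0}^m\lambda_i\,\frac{\varphi(a_i)-\varphi(-a_i)}{2a_i}
\]
equals $\varphi'(0)$ for every polynomial $\varphi$ of degree at most $2m+2$.
\end{lemma}
\begin{proof}
Let $\tau=1/(4m)$. Take $a_0^2,\ldots,a_m^2$ to be the extreme points of the Chebyshev polynomial $T_m$ transplanted to $[\tau^2,1]$. Let $\lambda_i$ be the value at $0$ of the $i$th Lagrange polynomial for these points. The quotient $(\varphi(a)-\varphi(-a))/2a$ is a polynomial in $a^2$ of degree at most $m$, with constant term $\varphi'(0)$. This proves exactness, and $\sum_i\lambda_i=1$ is the case $\varphi(a)=a$.

The weights alternate in sign, as do the values $\pm1$ of the Chebyshev polynomial at the nodes. Therefore
\[
\sum_i|\lambda_i|=T_m\Big(\frac{1+\tau^2}{1-\tau^2}\Big)=\cosh\Big(m\ln\frac{1+\tau}{1-\tau}\Big)\le\cosh\frac34<2 .\qedhere
\]
\end{proof}

The functional $\D$ vanishes on even functions, and its coefficients have total absolute value at most $8m$. For $r\in(0,1]$, define
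\[
\hat f=\sum_i\lambda_if_{ra_i},
\]
and similarly $\hat F$ and $\hat\xi$. The next lemma is the quantum part of our algorithm.

\begin{lemma}\label{lem:sample}
Let $m\ge p$, $r\in(0,1]$, and $\nu,\zeta>0$. Put
\[
\omega=\nu+\frac{\Lambda(2mr)^{p+1}}{\sqrt d},\qquad N=\Big\lceil\frac{1024\,m^2d\omega}{r\zeta}\Big\rceil .
\]
Given $x$, a quantum algorithm with $O(m^3N)$ queries outputs a vector whose law is within total variation distance $2N2^{-m}$ of the law of $\nabla\hat f(x)+\zeta u$, where $u\sim\gamma$.
\end{lemma}
\begin{proof}
In this proof $u,z,w$ are independent with law $\gamma$, and $\norm\cdot_q$ is the $L^q$ norm.

\emph{Step 1: differences along a ray.} Define $h(u)=\frac1r\D_a[f(x+rau)]$. By Lemma~\ref{lem:weights}, the Taylor polynomial of $F$ contributes exactly $\nabla F(x)\cdot u$. So
\[
h(u)=\nabla F(x)\cdot u+h_*(u),\qquad h_*(u)=\tfrac1r\D_a[E(rau)+\xi(x+rau)] .
\]
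For $|a|\le1$, the function $u\mapsto\frac12(E(rau)-E(-rau))$ is odd and hence has mean zero. By \eqref{eq:taylor} and Lemma~\ref{lem:gauss}(a,b), its $L^{2m}$ norm is at most
\[
\frac\pi2\sqrt{\frac{2m}d}\;\Lambda r^{p+1}(2mp)^{p/2}\le\frac{2\Lambda(2mr)^{p+1}}{\sqrt d}.
\]
Since $|\xi|\le\nu$, it follows that
\begin{equation}\label{eq:hstar}
\norm{h_*(\tau u)}_{2m}\le16m\omega/r\qquad\text{for all }|\tau|\le1 .
\end{equation}
Let $h=\sum_jh_j$ be the expansion of $h$ by Hermite degree. By \eqref{eq:stein}, its linear part is $h_1(u)=v\cdot u$, where $v=d\,\E[h(u)u]=\nabla\hat f(x)$.

\emph{Step 2: differences along a rotation.} Define
\[
X(z,w)=2\,\D_b\Big[h\Big(\tfrac b2z+\sqrt{1-\tfrac{b^2}4}\,w\Big)\Big].
\]
One value of $X$ costs $O(m^2)$ queries. By Lemma~\ref{lem:gauss}(c),
\[
\E_wX(z,w)=\sum_j2\,\D_b[(b/2)^j]\;h_j(z).
\]
The coefficient is $1$ for $j=1$ and $0$ for every other $j\le2m+2$. For larger $j$ its absolute value is at most $4\cdot2^{-j}\le4^{-m}$. The components of $h$ of degree at least $2$ are those of $h_*$. Hence
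\begin{equation}\label{eq:linear}
\norm{\E_wX(z,w)-v\cdot z}_2\le4^{-m}\norm{h_*}_2 .
\end{equation}

\emph{Step 3: small fluctuations.} The term $\nabla F(x)\cdot u$ of $h$ contributes $\nabla F(x)\cdot z$ to $X(z,w)$ for every $w$, because $\D$ vanishes on even functions. So it cancels in $Z=X(z,w)-X(z,0)$, and \eqref{eq:hstar} gives $\norm Z_{2m}\le512m^2\omega/r$.

Set $t=d/(2\zeta)$ and $B=N/(2t)$. Then $B\ge1024m^2\omega/r\ge2\norm Z_{2m}$. Let $Y$ be $Z$ clipped to $[-B,B]$. We have $\E|Z-Y|^2\le B^{2-2m}\,\E|Z|^{2m}\le B^24^{-m}$. Together with \eqref{eq:hstar} and \eqref{eq:linear}, this shows that the function $\phi(z)=X(z,0)+\E_wY(z,w)$ satisfies
\begin{equation}\label{eq:phase}
t\,\norm{\phi(z)-v\cdot z}_2\le2tB2^{-m}=N2^{-m}.
\end{equation}

\emph{Step 4: the circuit.} Prepare the state with amplitudes proportional to $e^{-d\norm z^2/4}$, whose position law is $\gamma$. Apply the phase $e^{itX(z,0)}$ by computing and uncomputing $X(z,0)$.

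Next, let $\pi(z)=\frac12+\E_wY(z,w)/(2B)$. We obtain a probability oracle for $\pi$ with $O(m^2)$ queries, by preparing $w$ in a Gaussian superposition, computing $Y(z,w)$, and rotating a qubit. Using Lemma~\ref{lem:gaw}, apply the phase $e^{i\pi(z)}$ a total of $N$ times, each time with error at most $2^{-m}$. Since $N=2tB$, this applies $e^{it\E_wY(z,w)}$ up to a global phase. The total cost is $O(m^3N)$ queries.

By \eqref{eq:phase}, the resulting state is within distance $2N2^{-m}$ of the state with amplitudes proportional to $e^{-d\norm z^2/4+itv\cdot z}$. Measuring the latter in the Fourier basis gives a sample of $\mathcal N(tv,\frac d4I)$. Dividing by $t$ gives a sample of $\mathcal N(v,\zeta^2I/d)$.
\end{proof}

\subsection{Zeroth-order Algorithm and Performance Guarantee}

A single sample has the adversarial bias $\nabla\hat\xi$, which can be as large as $8m\nu\sqrt d/r$. We reduce it to $O(\nu\sqrt d)$ by averaging samples taken at random centers.

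\begin{theorem}[Formal version of Theorem~\ref{thm:main}]\label{thm:mainF}
Suppose that Assumption~\ref{as:zero} holds with $0<s\le c\sqrt d$, and that $F$ is $(p,L_p)$-smooth. Let $K=(1+\Lambda)\sqrt d$. With probability at least $1-\delta$, a quantum algorithm finds an $\epsilon$-stationary point of index at most $Cs^2$ using
\[
\frac{\ell\Delta}{\epsilon^2}\Big(1+\min\{s,s^2\}\Big(\frac Ks\Big)^{\frac2{p+1}}\Big)\cdot\poly\Big(p,\log\frac{2K\ell\Delta}{\epsilon^2\delta}\Big)
\]
queries to $U_f$.
\end{theorem}
\begin{proof}
By increasing $\nu$ if necessary, we may assume $s\ge c_0K^{-1/p}$, where $c_0\le c$ is a constant with $Cc_0^2<1$. At $s=c_0K^{-1/p}$ the claimed index is still $0$, and the middle factor in the query bound is at most $2$.

\emph{Parameters.} Let $m=p+\lceil C'\log(2K\kappa\Gamma/\delta)\rceil$, where the constant $C'$ is chosen last. Put $s_1=\min\{s,1\}$ and
\[
\sigma=10^{-3},\qquad r=\frac1{2m}\Big(\frac sK\Big)^{\frac1{p+1}},\qquad n=\Big\lceil\frac{m^{10}s_1^2}{r^2}\Big\rceil,\qquad\zeta=\frac{\sqrt{2n}}{m^4}.
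\]
Then $r\le10^{-3}$, $s_1/r\ge1$, and $d\omega\le2s$.

\emph{The oracle.} To answer a call at $x$, draw $w_1,\ldots,w_n$ from $\gamma$ conditioned on $\norm w\le m$. By Lemma~\ref{lem:gauss}(a), the conditioning removes probability at most $2^{-m}$. Apply Lemma~\ref{lem:sample} at the $2n$ points $x\pm\sigma w_j$, and return the average of the outputs.

For now, treat these samples as exactly Gaussian. Then the answer is distributed as $\nabla\Phi(x)+e(x)$, where
\[
\Phi(y)=\frac1{2n}\sum_{j,\pm}\hat F(y\pm\sigma w_j)+\frac{u\cdot y}{m^4},\qquad e(y)=\frac1{2n}\sum_{j,\pm}\nabla\hat\xi(y\pm\sigma w_j),
\]
and $u\sim\gamma$ is independent of the $w_j$. The law of $(\Phi,e)$ does not depend on $x$. Since $\sum_i|\lambda_i|\le2$, both $\hat F$ and $\Phi$ have $2$-Lipschitz Hessians. Let $\bar F=\E\Phi$. The shifts are symmetric and $\sum_i\lambda_i=1$, so
\[
\norm{\nabla\bar F-\nabla F}\le\sigma^2+r^2\le\tfrac1{200},\qquad\norm{\nabla^2\bar F-\nabla^2F}\le2(\sigma+r)\le\tfrac1{200}.
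\]

\emph{The smooth part.} Fix $x$. For each $j$, the average of $\nabla\hat F$ over the two points $x\pm\sigma w_j$ is within $m^2$ of $\nabla\hat F(x)$. The same holds for $\nabla^2\hat F$. Also $n\ge m^{10}$, and $\norm u\le m$ except with probability $2^{-m}$. So by Lemma~\ref{lem:hoeffding}, the first two conditions for a good pair hold with $\theta=m^{-2}$, except with probability $O(d2^{-m})$.

\emph{The adversarial part.} By \eqref{eq:stein}, $\norm{\nabla\hat\xi}\le8ms/(r\sqrt d)$ everywhere. Without the conditioning on $w_j$, the mean of $e(x)$ would be
\[
\sum_i\lambda_i\nabla\xi_{\tau_i}(x),\qquad\tau_i=\sqrt{\sigma^2+r^2a_i^2},
\]
which has norm at most $2s/(\sigma\sqrt d)$. The conditioning changes the mean by at most $16m2^{-m}s/(r\sqrt d)\le s/\sqrt d$. By Lemma~\ref{lem:hoeffding}, except with probability $O(d2^{-m})$, the vector $e(x)$ deviates from its mean by at most
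\[
\frac{48ms}{r\sqrt d}\sqrt{\frac mn}\le\frac{\max\{s,1\}}{m\sqrt d}.
\]
We therefore have a $(\theta,\beta,\delta_0)$-oracle with $\theta=m^{-2}$, $\beta=2002(s+1/m)/\sqrt d$, and $\delta_0=O(d2^{-m})$.

\emph{Conclusion.} Condition \eqref{eq:small} holds, because $s\le c\sqrt d$, $m$ is large, and $\ln(1/\beta)\le m$. Proposition~\ref{prop:descent}, with $\delta/2$ in place of $\delta$, gives a stationary point of index $O((s+1/m)^2)$ after $S=O(\kappa\Gamma m^2)$ calls. If $s\ge1/m$, this index is $O(s^2)$. Otherwise it is less than $1$, and hence $0$.

In Lemma~\ref{lem:sample} we have $r\zeta\ge ms_1$, so $N=O(m\max\{s,1\})$. The number of queries per call is thus
\[
O(nm^3N)=O\big(m^{14}\min\{s,s^2\}/r^2\big),
\]
which gives the stated bound. Finally, replacing the exact Gaussian samples by the actual ones changes the law of the whole run by at most $4SnN2^{-m}$. For large $C'$, this quantity and $2S\delta_0$ sum to at most $\delta/2$.
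\end{proof}

For $p=2$ we have $K=\frac32\sqrt d$. The middle factor in the bound is then $O(1+s^{4/3}d^{1/3})$ for $s\le1$, and $O((sd)^{1/3})$ for $s\ge1$. For a Gevrey function and $\epsilon\le\rho$, take $p=\lceil\log_2d\rceil+2$. Then $K^{1/(p+1)}=\poly(\log d)$, and the factor is $\tO(1+s)$. This proves the upper bounds in Table~\ref{tab:main}.

\begin{remark}
For Gevrey functions, a classical algorithm can evaluate the function $h$ of Lemma~\ref{lem:sample} at the $d$ coordinate vectors, with $r=1/\poly(\log d)$. For $s\ge1/\poly(d)$ this gives $\nabla F(x)$ up to error $\tO(s/\sqrt d)$. By Corollary~\ref{cor:first}, $\tO(d\ell\Delta/\epsilon^2)$ classical queries then reach index $\tO(s^2)$ whenever $s\le\sqrt d/\poly(\log d)$. So the classical lower bound in Theorem~\ref{thm:cost} is tight up to logarithmic factors as well.
\end{remark}

\section{Classical and Quantum Lower Bounds}\label{sec:lower}

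Fix a nonincreasing Gevrey function $\chi\colon\R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. All our instances have the form
\begin{equation}\label{eq:form}
F(x)=\tfrac12\norm x^2-\chi(\norm x^2)\,P(x),
\end{equation}
where $P$ is a linear or quadratic form of norm at most $1$.

Along any line, parametrized by arc length from its point nearest the origin, the second term either vanishes or is built from $\chi$ and quadratic polynomials with bounded coefficients. The norm of a symmetric tensor is attained on the diagonal. So $F$ is Gevrey, and its parameters $\ell_0,\rho_0,\Delta_0,A,\alpha$ are absolute constants.

We prove the bounds at a small constant accuracy $\epsilon_0$ with $\rho_0\epsilon_0<1$, so that $s=\Theta(d\nu)$. Rescaling the argument and the value of $F$ preserves $s$. It transfers the bounds to any $\epsilon,\rho>0$, provided that $\ell\ge C\sqrt{\rho\epsilon}$ and $\Delta\ge C\sqrt{\epsilon^3/\rho}$. We assume these two inequalities throughout this section. The Gevrey constants may then depend on $\epsilon$ and $\rho$, but not on $d$.

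\subsection{Linear Lower Bound in the Noise Ratio}

\begin{theorem}[Formal version of Theorem~\ref{thm:cost}]
Let $0<s\le cd$. Suppose that an algorithm finds an $\epsilon$-stationary point with probability at least $2/3$, for every Gevrey $F$ and every $f$ satisfying Assumption~\ref{as:zero}. Then it makes $\Omega(s)$ queries if it is quantum, and $\Omega(d/\log(d/s))$ queries if it is classical.
\end{theorem}

The noise in the proof is a randomized rounding whose amplitudes depend smoothly on the true value. We purify its randomness and apply a hybrid argument~\cite{bbbv}. Related arguments appear in Ref.~\cite{gaw} for phase oracles and in Ref.~\cite{belovs} for random inputs.

\begin{proof}
For $v\in\{\pm1/\sqrt d\}^d$, let $h_v(x)=a\,\chi(\norm x^2)\,v\cdot x$ and $F_v=\frac12\norm x^2-h_v$. The constant $a\in(0,1]$ is chosen so that $\norm{\nabla h_v}\le1/4$ everywhere. Take $\epsilon_0\le a/10$. An $\epsilon_0$-stationary point has $\norm x<1$, and therefore $\norm{x-av}\le\epsilon_0$. So its signs agree with those of $v$ in at least $0.99d$ coordinates.

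\emph{The noise.} Partition the ball $\norm x^2\le2$ into finitely many cells of diameter at most $\nu$, and fix a point $x^{(i)}$ in cell $i$. Let $\varphi(t)=\cos(\pi t/2)$ for $|t|\le1$, and $\varphi(t)=0$ otherwise. The curve $t\mapsto\sum_{k\in\mathbb Z}\varphi(t-k)|k\rangle$ consists of unit vectors and is $\frac\pi2$-Lipschitz. Define
\[
|\varphi_{v,i}\rangle=\sum_{k\in\mathbb Z}\varphi\Big(\frac{2h_v(x^{(i)})}\nu-k\Big)|k\rangle .
\]
Let $k_i$ be the outcome of measuring this state, independently for each cell. Set $f(x)=\frac12\norm x^2-\nu k_i/2$ on cell $i$, and $f=F_v$ outside the ball. Then $\norm{f-F_v}_\infty\le\nu$ for every outcome.

\emph{Classical algorithms.} By averaging, we may fix the randomness of the algorithm. Each query has $O(1/\nu)$ possible answers, so $q$ queries lead to at most $(C/\nu)^q$ outputs. Each output is correct for at most $2^{0.1d}$ of the $2^d$ vectors $v$. Hence $q=\Omega(d/\log(1/\nu))$.

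\emph{Quantum algorithms.} Keep each state $|\varphi_{v,i}\rangle$ unmeasured in its own register, and let the oracle $\mathcal O$ read $k_i$ from that register. This does not change the output distribution. Let $\Psi_v^t$ be the joint state just before query $t+1$, and let $\Psi_v^q$ be the final state. Let $\Pi_i$ project onto queries in cell $i$.

Let $v^j$ be $v$ with its $j$th sign flipped. There is a plane rotation $W_{i,j}$ of register $i$ that maps $|\varphi_{v,i}\rangle$ to $|\varphi_{v^j,i}\rangle$ and satisfies
\[
\norm{W_{i,j}-I}\le\varepsilon_{i,j}:=\frac{2\pi|x^{(i)}_j|}{\nu\sqrt d},\qquad\text{where}\quad\frac1d\sum_j\varepsilon_{i,j}^2\le\frac{8\pi^2}{d^2\nu^2}.
\]
Let $W_j=\bigotimes_iW_{i,j}$. It maps $\Psi_v^0$ to $\Psi_{v^j}^0$, and it commutes with the unitaries of the algorithm. On the range of $\Pi_i$, the oracle commutes with every factor of $W_j$ except $W_{i,j}$. So on that range, $\mathcal OW_j-W_j\mathcal O$ has norm at most $2\varepsilon_{i,j}$. On queries outside the ball it vanishes. Telescoping over the queries gives
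\[
\norm{\Psi_{v^j}^q-W_j\Psi_v^q}\le2\sum_{t<q}\Big(\sum_i\varepsilon_{i,j}^2\norm{\Pi_i\Psi_v^t}^2\Big)^{1/2}.
\]
By concavity of the square root, the average of the right-hand side over $j$ is $O(q/(d\nu))$.

The operator $W_j$ does not act on the registers of the algorithm. So the same bound holds for the average total variation distance between the outputs on $v$ and on $v^j$. On the other hand, for uniform $v$ and $j$, the $j$th sign of the output is correct with probability at least $\frac23\cdot0.99=0.66$. This forces the average distance to be at least $0.32$. Hence $q=\Omega(d\nu)$.
\end{proof}

\subsection{Exponential Lower Bounds for a Smaller Index}

Refs.~\cite{jin18,gzl} hide one direction of negative curvature. We hide $k$ directions at once. Their total effect on a typical function value is of order $k/d$, but its mean does not depend on the hidden subspace. The noise only has to cover the fluctuation, which is of order $\sqrt k/d$.

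\begin{theorem}[Formal version of Theorem~\ref{thm:index}]
Let $1\le k\le d/8$. Suppose that a $q$-query quantum algorithm finds an $\epsilon$-stationary point of index less than $k$ with probability at least $2/3$, for every Gevrey $F$ and every admissible oracle.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:zero} with $s\le cd$, we have $2q+1\ge\frac12\exp(c\min\{s^2/k,s\})$.
\item[(b)] Under Assumption~\ref{as:first} with $\tnu\le c\epsilon$ and $k\le cd\tnu^2/\epsilon^2$, we have $2q+1\ge\frac12\exp(cd\tnu^2/\epsilon^2)$. This holds even if $g$ is the gradient of a smooth function.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Pi$ be a uniformly random orthogonal projection of rank $k$, and take $P(x)=\norm{\Pi x}^2$ in \eqref{eq:form}. Since $\chi'\le0$,
\[
x\cdot\nabla F(x)\ge\norm x^2-2\norm{\Pi x}^2 .
\]
So an $\epsilon_0$-stationary point with $\norm{\Pi x}^2\le\norm x^2/4$ has $\norm x\le2\epsilon_0<1$. There the Hessian is $I-2\Pi$, and the index is $k$. Every correct output therefore satisfies $\norm{\Pi x}^2>\norm x^2/4$.

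In each case we give a set $\mathcal A_\Pi$ that contains all correct outputs, and an admissible oracle that agrees outside $\mathcal A_\Pi$ with a reference oracle independent of $\Pi$.

(a) We may assume $\nu\le1/4$. Let
\[
\mathcal A_\Pi=\Big\{x:\ \Big|\norm{\Pi x}^2-\tfrac kd\norm x^2\Big|>\tfrac\nu2\norm x^2\Big\}.
\]
Set $f=F$ on $\mathcal A_\Pi$, and $f(x)=\frac12\norm x^2-\frac kd\chi(\norm x^2)\norm x^2$ elsewhere. Then $\norm{f-F}_\infty\le\nu$. By Lemma~\ref{lem:proj}, a fixed point lies in $\mathcal A_\Pi$ with probability at most $\pi_0=2\exp(-\Omega(\min\{s^2/k,s\}))$.

(b) Let $\tau\le1/2$ be a small constant multiple of $\tnu^2$, and let $g=\nabla f$ for
\[
f(x)=F(x)+\chi(\norm x^2)\,\chi(\norm{\Pi x}^2/\tau)\,\norm{\Pi x}^2 .
\]
The added term has gradient $O(\sqrt\tau)$ and Hessian $O(1)$, so $g$ is admissible. Let $\mathcal A_\Pi=\{x:\norm{\Pi x}^2>\tau\norm x^2/2\}$. Outside this set, either $\norm x^2\ge2$ or $\norm{\Pi x}^2\le\tau$, and in both cases $g(x)=x$. The hypothesis on $k$ gives $k\le d\tau/4$. By Lemma~\ref{lem:proj}, a fixed point lies in $\mathcal A_\Pi$ with probability at most $\pi_0=2\exp(-\Omega(d\tau))$.

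We conclude with the hybrid argument~\cite{bbbv}. The states of the algorithm on the reference oracle do not depend on $\Pi$. So each of its queries, and its output, has expected weight at most $\pi_0$ on $\mathcal A_\Pi$. Replacing the reference oracle by the true one changes the final state by at most $2q\sqrt{\pi_0}$ in root mean square over $\Pi$. The success probability is thus at most $(2q+1)^2\pi_0$, and both claims follow.
\end{proof}

\appendix
\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Section 4.2, Ref.~\cite{gaw}]\label{lem:gaw}
Let $U$ be a probability oracle for a function $\pi$ with values in $[0,1]$. That is,
\[
U|z\rangle|0\rangle=|z\rangle\Big(\sqrt{\pi(z)}\,|\psi_z^1\rangle|1\rangle+\sqrt{1-\pi(z)}\,|\psi_z^0\rangle|0\rangle\Big)
\]
for some unit vectors $\psi_z^0,\psi_z^1$. Then the map $|z\rangle\mapsto e^{i\pi(z)}|z\rangle$ can be implemented with error $\delta$ using $O(\log(1/\delta))$ applications of $U$ and $U^\dagger$.
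\end{lemma}

\begin{lemma}[Gaussian facts]\label{lem:gauss}
Let $u,w\sim\mathcal N(0,I/d)$, and let $q\ge2$.
\begin{enumerate}
\item[(a)] $(\E\norm u^q)^{1/q}\le\sqrt q$. In particular, $\Pr[\norm u>m]\le2^{-m}$ for $m\ge4$.
\item[(b)] (Theorem 2.2, Ref.~\cite{pisier}.) For a continuously differentiable $h$ of polynomial growth,
\[
\norm{h(u)-\E h(u)}_q\le\frac\pi2\sqrt{\frac qd}\,\big(\E\norm{\nabla h(u)}^q\big)^{1/q}.
\]
\item[(c)] (Mehler's formula.) Let $h=\sum_jh_j$ be the orthogonal expansion of a square-integrable $h$ by Hermite degree. For $|\tau|\le1$, we have $\E_wh(\tau z+\sqrt{1-\tau^2}\,w)=\sum_j\tau^jh_j(z)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Consequence of Theorem 1.3, Ref.~\cite{tropp}]\label{lem:hoeffding}
Consider $n$ i.i.d.\ random vectors in $\R^d$, or symmetric $d\times d$ matrices, each of norm at most $b$. Their average is within $6b\sqrt{m/n}$ of its mean, except with probability at most $2(d+1)e^{-m}$.
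\end{lemma}

\begin{lemma}[Consequence of Lemma 2.2, Ref.~\cite{dg}]\label{lem:proj}
Let $\Pi$ be a uniformly random orthogonal projection of rank $k<d$, and let $x$ be a unit vector. For every $\tau>0$,
\[
\Pr\Big[\Big|\norm{\Pi x}^2-\frac kd\Big|\ge\frac\tau d\Big]\le2\exp\big(-c\min\{\tau^2/k,\tau\}\big).
\]
\end{lemma}

\end{document}
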